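\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scprd}[1]{\left\langle #1 \right\rangle}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dg}{\operatorname{dg}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Stabilization of port-Hamiltonian systems with rough energy densities: the role of the impedance}
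\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
A linear first-order port-Hamiltonian system whose boundary dissipation dominates the state at one endpoint is known to be exponentially stable if its energy density has bounded variation. We attach a matrix-valued impedance to every energy density and show that bounded variation of the impedance is enough. More generally, it suffices that the exponential of its variation, counted from the damped end, is integrable. A mixed Zygmund condition also suffices, and it covers all densities in the integral Zygmund class. For complex systems, and for real systems with two components, we prove a converse: the stability theorem, with damping at either end, holds for all densities of a given impedance if and only if that impedance has bounded variation.
\end{abstract}

\section{Introduction}

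This paper asks how much regularity is needed to stabilize a linear first-order port-Hamiltonian system from the boundary. The systems in question are evolution equations
\begin{align} \label{eq:system}
\dot{x} = Ax := P_1 \partial_{\zeta}(\cH x) + P_0 \cH x
\end{align}
in $X := L^2([a,b],\K^m)$, where $\K \in \{\R,\C\}$, the matrix $P_1 = P_1^*$ is invertible and $P_0 = -P_0^*$. The function $\cH$ is an \emph{energy density}: it is measurable, has self-adjoint values in $\K^{m\times m}$, and lies almost everywhere between two positive multiples of the identity. The scalar product of $X$ is $\scprd{x,y}_X := \frac12\int_a^b x^*\cH y \d\zeta$, and
\begin{align} \label{eq:domain}
D(A) := \bigg\{ x \in X : \cH x \in W^{1,2}((a,b),\K^m), \ W \begin{pmatrix} (\cH x)(b) \\ (\cH x)(a) \end{pmatrix} = 0 \bigg\}
\end{align}
with $W \in \K^{m\times 2m}$. We assume that for $c = a$ or $c = b$ there is a $\kappa > 0$ with
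\begin{align} \label{eq:D} \tag{D$_c$}
\Re\scprd{x,Ax}_X \le -\kappa |(\cH x)(c)|^2 \qquad (x \in D(A)).
\end{align}
Negative output feedback produces this inequality for passive systems whose input and output dominate the state at $c$. It depends only on $W$ and $P_1$. Schmid~\cite[Theorem~3.5]{Sc} proved that it implies exponential stability when $\cH$ has bounded variation.
\smallskip

We show that the relevant quantity is the \emph{impedance} of $\cH$, by which we mean the positive definite solution $Z(\zeta)$ of
\begin{align*}
Z(\zeta)\cH(\zeta)Z(\zeta) = P_1\cH(\zeta)P_1 .
\end{align*}
It records which states travel to the left and which to the right, but not how fast. For a string with mass density $\rho$ and modulus of elasticity $T$ it is $\diag(\sqrt{\rho T},1/\sqrt{\rho T})$. We measure its variation in the Thompson metric
\begin{align*}
d(S,S') := \min\{ r \ge 0 : \e^{-r}S \le S' \le \e^r S \}
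\end{align*}
on the positive definite matrices, and put
\begin{align*}
V_c(\zeta) := \inf_{\mathcal{N}} \ \sup \ \sum_l d\big(Z(\zeta_{l-1}),Z(\zeta_l)\big).
\end{align*}
Here $\mathcal{N}$ runs through the null sets, and the supremum is over all finite increasing sequences of points outside $\mathcal{N}$ that lie between $\zeta$ and $c$. Our results are as follows.
\begin{itemize}
\item Under~\eqref{eq:D}, the system is exponentially stable if $\int_a^b \e^{V_c(\zeta)}\d\zeta < \infty$. It is also exponentially stable if $\cH$ satisfies the mixed Zygmund condition~\eqref{eq:Z} below. This condition holds for all densities in the integral Zygmund class, with no assumption on the multiplicities of the wave speeds (Theorem~\ref{thm:stab}).
\item Let $\K = \C$ or $m = 2$. The conclusion of Schmid's theorem, for $c=a$ and for $c=b$, holds for all densities with impedance $Z$ \emph{if and only if} $Z$ has bounded variation. Otherwise it can be destroyed by arbitrarily small perturbations that leave $Z$ unchanged (Corollary~\ref{cor:char}).
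\item Let $\K = \C$ or $m = 2$, and fix a boundary condition that satisfies (D$_b$) and reflects at least one wave at $a$ without loss. If all densities with impedance $Z$ give exponentially stable systems, then $V_b(\zeta) = O(1+|\log(\zeta-a)|)$. For step functions $Z$ whose jumps accumulate only at $a$, they do so if and only if $\e^{V_b}$ is integrable (Theorems~\ref{thm:stab} and~\ref{thm:converse}).
\end{itemize}
We illustrate these results with strings and Timoshenko beams.
\smallskip

The closest earlier results are due to Trostorff and Waurick~\cite{TrWa} and to Kuettler and Waurick~\cite{KuWa}. In~\cite{TrWa}, exponential stability is characterized under the hypothesis, called~(B) there, that certain fundamental matrices are bounded uniformly in the frequency. This hypothesis is verified for densities of bounded variation and for densities that leave the positive and negative spectral subspaces of $P_1$ invariant. In the first case $Z$ has bounded variation, and in the second it is constant. In~\cite{KuWa}, hypothesis~(B) is removed, and a stable and an unstable example with jumps accumulating at an endpoint are given. The criteria of both papers involve the fundamental matrices at all frequencies. Ours are conditions on the coefficients. Our converse concerns the family of densities with a given impedance, not a single density.

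More is known for the scalar wave equation. There the role of the impedance is classical, by passage to the travel time variable. Boundary observability can fail for H\"older coefficients~\cite{CaZu}, and it holds in the integral Zygmund class~\cite{FaZu}.

Several of our tools come from elsewhere. Correcting the energy by a lower order term to treat Zygmund coefficients is an idea of Tarama~\cite{Ta}, extended in~\cite{CDFM} to hyperbolic systems with constant multiplicities. We avoid that restriction by using only the gap between positive and negative speeds. The converse combines Baire's theorem (used for wave equations with rough coefficients in~\cite{GhGo}), extremal norms in the spirit of Rota and Strang~\cite{RoSt}, and the passage from a norm to its inertia ellipsoid (compare~\cite{MaTr}).
\smallskip

We close with some conventions. We write $P := P_1$, and $|\cdot|$, $\norm{\cdot}$, $\norm{\cdot}_p$ for the Euclidean norm, the matrix norm and the $L^p$-norm. Scalar products are linear in the second argument. Bounded variation is always understood up to modification on a null set. Real systems are complexified in the proofs, which affects neither~\eqref{eq:D} nor exponential stability. The letter $C$ denotes constants that may change from line to line and, unless we say otherwise, do not depend on the frequency $\omega$.

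\section{Some technical preliminaries}

This section collects the facts about impedances that we need. Let $\cP$ be the set of positive definite matrices in $\C^{m\times m}$. The metric $d$ is invariant under inversion and under congruences, and on compact subsets of $\cP$ it is bi-Lipschitz equivalent to the norm distance. For $G \in \cP$ put
\begin{align*}
z(G) := G^{1/2}\big(G^{-1/2}PG^{-1}PG^{-1/2}\big)^{1/2}G^{1/2}.
\end{align*}
The map $z:\cP\to\cP$ is smooth, and the impedance of $\cH$ is $Z = z(\cH^{-1})$.

The matrix $L := P^{-1}G$ is similar to the invertible self-adjoint matrix $G^{1/2}P^{-1}G^{1/2}$. We denote by $\Pi_{\pm}$ its spectral projections for the positive and the negative eigenvalues, and set $J := \Pi_+-\Pi_-$. For self-adjoint $S,G$ we define the self-adjoint matrix
\begin{align*}
\{S,G\} := i\big(SP^{-1}G - GP^{-1}S\big).
\end{align*}
It vanishes if and only if $P^{-1}S$ and $P^{-1}G$ commute. A vector $v \in \C^m$ is called \emph{neutral} if $v \ne 0$ and $v^*Pv = 0$. If $P$ is indefinite, the neutral vectors span $\C^m$.

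\begin{lm} \label{lm:z}
Let $G,S \in \cP$ and $Z := z(G)$.
\begin{itemize}
\item[(i)] $Z = PJ$ and $ZP^{-1}Z = P$. The projections $\Pi_\pm$ are orthogonal for the scalar product $u^*Zv$.
\item[(ii)] If $\{S,G\} = 0$, then $z(S) = Z$. Moreover, $z(S) = Z$ if and only if $\{Z,S\} = 0$.
\item[(iii)] If $U^*PU = P$, then $z(U^*GU) = U^*ZU$.
\item[(iv)] $d(z(S),z(G)) \le d(S,G)$.
\item[(v)] If $P$ is indefinite and $Z_0,Z_1 \in z(\cP)$, then $w^*Z_1w = \e^{d(Z_0,Z_1)}\,w^*Z_0w$ for some neutral vector $w$.
\end{itemize}
\end{lm}

\begin{proof}
(i) With $K := G^{1/2}P^{-1}G^{1/2}$ we have $P = G^{1/2}K^{-1}G^{1/2}$ and $J = G^{-1/2}\operatorname{sign}(K)G^{1/2}$. So $PJ = G^{1/2}(K^{-2})^{1/2}G^{1/2} = Z$. Hence $ZP^{-1}Z = ZJ = P$. As this matrix is self-adjoint, $J$ is self-adjoint for the scalar product $u^*Zv$.

(ii) If $\{S,G\} = 0$, the diagonalizable matrices $P^{-1}S$ and $P^{-1}G$ have a common basis of eigenvectors. For each such vector $v$, both eigenvalues have the sign of $v^*Pv$, because $v^*Sv$ and $v^*Gv$ are positive. So $S$ and $G$ give the same $J$, and $z(S) = Z$ by~(i).

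Since $J$ commutes with $L$, we have $\{z(G),G\} = 0$ for every $G \in \cP$. This gives the ``only if'' part and, by the first claim, $z(Z) = Z$. If $\{Z,S\} = 0$, the first claim now gives $z(S) = z(Z) = Z$.

(iii) We have $P^{-1}U^*GU = U^{-1}LU$, so $z(U^*GU) = PU^{-1}JU = U^*PJU$.

(iv) The matrix $z(G)$ is the geometric mean $G \,\#\, (PG^{-1}P)$. The geometric mean is monotone in both arguments and satisfies $(tG)\#(tG') = t\,(G\#G')$ for $t>0$ \cite[Section~4.1]{Bh}. With $r := d(S,G)$ we have $S \le \e^rG$ and $PS^{-1}P \le \e^rPG^{-1}P$. So $z(S) \le \e^rz(G)$, and we may exchange $S$ and $G$.

(v) Put $J_k := P^{-1}Z_k$. By~(i), $Z_0^{-1}Z_1 = J_0J_1$, and this matrix is similar to its inverse $J_1J_0$. So its largest eigenvalue is $\lambda = \e^{d(Z_0,Z_1)}$. If $\lambda = 1$, every neutral vector will do. Otherwise choose $w \neq 0$ with $Z_1w = \lambda Z_0w$. Then $w^*Pw = w^*Z_1P^{-1}Z_1w = \lambda^2w^*Pw$, so $w$ is neutral.
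\end{proof}

For a self-adjoint matrix $F$ let $\dg_G F := \frac12(F + J^*FJ)$ be its block diagonal part with respect to $\Pi_\pm$. The next lemma says that the off-diagonal part is a bracket, and that increments of impedances are off-diagonal up to second order.

\begin{lm} \label{lm:corrector}
\begin{itemize}
\item[(i)] There are real-linear maps $\Lambda(G)$ on the self-adjoint matrices, depending smoothly on $G \in \cP$, such that $F + \{\Lambda(G)F,G\} = \dg_G F$ for all self-adjoint $F$.
\item[(ii)] If $F = z(S) - z(G)$ with $S \in \cP$, then $\dg_G F = -\frac12 FP^{-1}FJ$.
\end{itemize}
\end{lm}

\begin{proof}
(i) The matrix $\hat L := JL$ has positive eigenvalues. So the equation $\hat L^*R + R\hat L = \Pi_+^*F\Pi_-$ has the unique solution
\begin{align*}
R = \int_0^\infty \e^{-s\hat L^*}\,\Pi_+^*F\Pi_-\,\e^{-s\hat L}\d s ,
\end{align*}
which is linear in $F$ and smooth in $G$. Since $R = \Pi_+^*R\Pi_-$, we have $RL = -R\hat L$ and $L^*R = \hat L^*R$. Thus $RL - L^*R = -\Pi_+^*F\Pi_-$. For $\Lambda(G)F := i(R^*-R)$ it follows that
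\begin{align*}
\{\Lambda(G)F,G\} = -\Pi_+^*F\Pi_- - \Pi_-^*F\Pi_+ = \dg_G F - F.
\end{align*}

(ii) Subtracting $z(G)P^{-1}z(G) = P$ from $z(S)P^{-1}z(S) = P$ gives $FJ + J^*F + FP^{-1}F = 0$. Now multiply by $J$ from the right.
\end{proof}

We next define the mixed Zygmund condition. Extend $\cH$ to $\R$ by the identity matrix, extend $Z = z(\cH^{-1})$ accordingly, and write $\Delta_hF := F(\cdot+h)-F$. The condition is that
\begin{align} \label{eq:Z} \tag{Z}
\int_\R \Big( \norm{\Delta_h^2Z(\zeta)} + \norm{\Delta_hZ(\zeta)}\norm{\Delta_k\cH(\zeta)} \Big) \d\zeta \le C\max\{|h|,|k|\} \qquad (h,k \in \R).
\end{align}
A bounded measurable function $F$ on $[a,b]$, extended by a constant, belongs to the \emph{integral Zygmund class} if $\norm{\Delta_h^2F}_1 \le C|h|$ for all $h$. This class strictly contains the functions of bounded variation.

\begin{lm} \label{lm:classes}
An energy density $\cH$ with impedance $Z$ satisfies~\eqref{eq:Z} in each of the following cases:
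\begin{itemize}
\item[(i)] $Z$ has bounded variation;
\item[(ii)] $Z$ is in the integral Zygmund class and $\norm{\Delta_k\cH}_p \le C|k|^{1/p}$ for some $p \in (1,\infty)$;
\item[(iii)] $Z$ is in the integral Zygmund class and $\cH$ is log-H\"older continuous, that is, $\norm{\cH(\zeta)-\cH(\eta)} \le C/\log(\e+|\zeta-\eta|^{-1})$ for distinct $\zeta,\eta \in [a,b]$;
\item[(iv)] $\cH$ is in the integral Zygmund class.
\end{itemize}
\end{lm}

\begin{proof}
The left side of~\eqref{eq:Z} is bounded, so we may assume $h \ne 0$ and $\delta := \max\{|h|,|k|\} \le 1/2$. Case~(i) follows from $\norm{\Delta_hZ}_1 \le C|h|$.

For the other cases we use Marchaud's argument. Let $F$ be in the integral Zygmund class. Since $F$ is bounded, $\norm{\Delta_h^2F}_q \le C|h|^{1/q}$ for $1 \le q < \infty$. Iterating $\Delta_{2h} = 2\Delta_h + \Delta_h^2$ gives
\begin{align*}
\Delta_hF = 2^{-n}\Delta_{2^nh}F - \sum_{l=0}^{n-1}2^{-l-1}\Delta_{2^lh}^2F.
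\end{align*}
Taking the least $n$ with $2^{-n} \le |h|$, we obtain
\begin{align} \label{eq:marchaud}
\norm{\Delta_hF}_q \le C_q|h|^{1/q} \quad (1<q<\infty), \qquad \norm{\Delta_hF}_1 \le C\delta\log(\e+1/\delta).
\end{align}
Case~(ii) follows from the first estimate and H\"older's inequality. Case~(iii) follows from the second, because $\norm{\Delta_k\cH} \le C/\log(\e+1/\delta)$ outside a set of measure at most $2\delta$. In case~(iv), Taylor's formula gives
\begin{align*}
\norm{\Delta_h^2Z(\zeta)} \le C\big(\norm{\Delta_h^2\cH(\zeta)} + \norm{\Delta_h\cH(\zeta)}^2 + \norm{\Delta_h\cH(\zeta+h)}^2\big).
\end{align*}
So~\eqref{eq:marchaud} with $F = \cH$ and $q = 2$ reduces this case to~(ii) with $p=2$.
\end{proof}

\section{Stability results}

We now prove the stability theorem, after three preparatory lemmas. Throughout, $A$ is given by~\eqref{eq:system} and~\eqref{eq:domain}, and $G := \cH^{-1}$. For $\omega \in \R$ and $f,g \in W^{1,2}((a,b),\C^m)$ let
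\begin{align*}
T_\omega f := i\omega Gf - Pf' - P_0f, \qquad \sigma(f,g) := f(b)^*Pg(b) - f(a)^*Pg(a).
\end{align*}
Let $D_W$ be the space of those $f$ for which $W\binom{f(b)}{f(a)} = 0$. Integration by parts gives
\begin{align} \label{eq:green}
\scprd{T_\omega f,g}_2 + \scprd{f,T_\omega g}_2 = -\sigma(f,g).
\end{align}
For $f = \cH x$ we have $(i\omega-A)x = T_\omega f$ and $\Re\scprd{x,Ax}_X = \sigma(f,f)/4$. So~\eqref{eq:D} says that
\begin{align} \label{eq:diss}
4\kappa|f(c)|^2 \le -\sigma(f,f) = 2\Re\scprd{T_\omega f,f}_2 \qquad (f \in D_W).
\end{align}
The reflection $\zeta \mapsto a+b-\zeta$ exchanges the endpoints and replaces $P$ by $-P$, which does not change the map $z$. It is therefore enough to treat $c = b$.

The first lemma restates two known results in this notation.

\begin{lm} \label{lm:resolvent}
Suppose that~\eqref{eq:D} holds. Then $A$ generates a contraction semigroup. It is exponentially stable if and only if, for some $N \in \N$,
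\begin{align} \label{eq:R}
\norm{f}_2 \le N\norm{T_\omega f}_2 \qquad (\omega \in \R,\ f \in D_W).
\end{align}
In that case $T_\omega: D_W \to L^2$ is bijective for every $\omega$.
\end{lm}

\begin{proof}
A dissipative operator of the form~\eqref{eq:system}, \eqref{eq:domain} generates a contraction semigroup \cite[Theorem~1.1]{JaMoZw}; see also~\cite[Lemma~3.1]{Sc}. By variation of constants, solving $T_\omega f = g$ in $D_W$ amounts to solving $m$ linear equations for $f(a) \in \C^m$. So $T_\omega$ is bijective as soon as it is injective. Hence~\eqref{eq:R} holds for some $N$ if and only if the resolvent of $A$ exists and is bounded on $i\R$. For a contraction semigroup on a Hilbert space, this is equivalent to exponential stability by the Gearhart--Pr\"uss theorem~\cite{Pr}.
\end{proof}

The equation $T_\omega f = 0$ reads
\begin{align} \label{eq:ode}
f' = (i\omega P^{-1}G + B)f, \qquad B := -P^{-1}P_0.
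\end{align}
Let $\Phi_\omega(\zeta,\eta)$ be its transfer matrix, so that $f(\zeta) = \Phi_\omega(\zeta,\eta)f(\eta)$. For every solution $f$ and every absolutely continuous self-adjoint matrix function $S$,
\begin{align} \label{eq:energy}
(f^*Sf)' = f^*\big(S' + \omega\{S,G\} + SB + B^*S\big)f.
\end{align}
The choice $S = P$ shows that $\Phi_\omega^*P\Phi_\omega = P$. In particular $|\det\Phi_\omega| = 1$, and a solution that is neutral at one point is neutral everywhere.

The second lemma bounds the transfer matrix by the variation of the impedance.

\begin{lm} \label{lm:bv}
We have $\norm{\Phi_\omega(\zeta,\eta)}^2 \le C\e^{V_b(\zeta)}$ for all $a \le \zeta \le \eta \le b$ and $\omega \in \R$.
\end{lm}

\begin{proof}
We may assume $\zeta<\eta$ and $v := V_b(\zeta)+1 < \infty$. Choose a null set $\mathcal{N}$ outside which $\cH$ obeys its bounds and the sums defining $V_b(\zeta)$ are at most $v$. Divide $[\zeta,\eta]$ into $n$ consecutive intervals $I_l$ of equal length. Let $Z_l$ be the value of $Z$ at an interior point of $I_l$ outside $\mathcal{N}$. Then
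\begin{align*}
\sum_l d(Z_l,Z_{l+1}) \le v \qquad\text{and}\qquad \sum_l \sup_{s \in I_l\setminus\mathcal{N}} d(Z_l,Z(s)) \le v.
\end{align*}
Let $f \ne 0$ solve~\eqref{eq:ode}. By Lemma~\ref{lm:z}(ii), $\{Z_l,G(s)\} = \{Z_l-Z(s),G(s)\}$. So~\eqref{eq:energy} gives
\begin{align*}
|(\log f^*Z_lf)'(s)| \le C + C|\omega|\,d(Z_l,Z(s))
\end{align*}
almost everywhere on $I_l$. Passing from $f^*Z_{l+1}f$ to $f^*Z_lf$ costs at most the factor $\e^{d(Z_l,Z_{l+1})}$. Therefore
\begin{align*}
|f(\zeta)|^2 \le C\exp\big(v + C|\omega|v/n\big)\,|f(\eta)|^2,
\end{align*}
and we let $n \to \infty$.
\end{proof}

The third lemma also covers impedances that have infinite variation on every interval.

\begin{lm} \label{lm:zyg}
If~\eqref{eq:Z} holds, then $\norm{\Phi_\omega(\zeta,\eta)} \le C$ for all $\zeta,\eta \in [a,b]$ and $\omega \in \R$.
\end{lm}

\begin{proof}
We may assume $\omega \ne 0$. Let $j \ge 0$ be an even mollifier supported in $[-1,1]$. For $\delta > 0$ put $j_\delta := \delta^{-1}j(\cdot/\delta)$, $Z_\delta := j_\delta*Z$ and $G_\delta := j_\delta*G$. The values of $Z_\delta$ and $G_\delta$ lie in a compact convex subset of $\cP$ that does not depend on $\delta$. Define
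\begin{gather*}
\alpha(\zeta) := \frac1\delta\int_{-\delta}^\delta\norm{\Delta_hZ(\zeta)}\d h, \qquad
\beta(\zeta) := \frac1\delta\int_{-\delta}^\delta\norm{\Delta_k\cH(\zeta)}\d k, \\
\gamma(\zeta) := \frac1\delta\int_{-\delta}^\delta\Big(\norm{\Delta_h^2Z(\zeta-h)} + \norm{\Delta_hZ(\zeta)}^2\Big)\d h.
\end{gather*}
We have $\norm{\Delta_hZ} + \norm{\Delta_hG} \le C\norm{\Delta_h\cH}$ almost everywhere. So~\eqref{eq:Z} implies
\begin{align} \label{eq:abc}
\int_\R(\alpha\beta+\gamma)\d\zeta \le C\delta.
\end{align}
Since $j$ and $j''$ are even and $j'$ and $j''$ have integral zero,
\begin{align} \label{eq:moll}
\delta\norm{Z_\delta'} \le C\alpha, \qquad
\norm{G-G_\delta} + \delta\norm{G_\delta'} \le C\beta, \qquad
\norm{Z-Z_\delta} + \delta^2\norm{Z_\delta''} \le C\gamma.
\end{align}

Now put
\begin{align*}
Y := \Lambda(G_\delta)Z_\delta', \qquad S := Z_\delta + \omega^{-1}Y, \qquad \delta := \theta/|\omega|.
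\end{align*}
By~\eqref{eq:moll}, $\norm{Y} \le C\alpha/\delta$ and $\norm{Y'} \le C(\alpha\beta+\gamma)/\delta^2$. Since $\alpha \le C$, we get $\norm{\omega^{-1}Y} \le C/\theta$. So we can fix $\theta$, independently of $\omega$, such that $C^{-1} \le S \le C$. From $\{Z,G\} = 0$ and Lemma~\ref{lm:corrector}(i) we obtain
\begin{align*}
S' + \omega\{S,G\} = \omega^{-1}Y' + \omega\{Z_\delta-Z,G\} + \{Y,G-G_\delta\} + \dg_{G_\delta}Z_\delta'.
\end{align*}
Each of the first three terms has norm at most $C(\alpha\beta+\gamma)/\delta$. The last term differs from $\dg_GZ_\delta'$ by at most $C\alpha\beta/\delta$. Moreover,
\begin{align*}
\dg_{G(\zeta)}Z_\delta'(\zeta) = \int_{-\delta}^\delta j_\delta'(-h)\,\dg_{G(\zeta)}\Delta_hZ(\zeta)\d h,
\end{align*}
which has norm at most $C\gamma(\zeta)/\delta$ by Lemma~\ref{lm:corrector}(ii). So $\norm{S'+\omega\{S,G\}}_1 \le C$ by~\eqref{eq:abc}. The assertion follows from~\eqref{eq:energy} and Gronwall's inequality.
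\end{proof}

In particular, \eqref{eq:Z} implies hypothesis~(B) of~\cite{TrWa}. We come to the stability theorem. Each of its two alternatives contains~\cite[Theorem~3.5]{Sc}, since $Z$ has bounded variation whenever $\cH$ has.

\begin{thm} \label{thm:stab}
Let $\cH$ be an energy density and let $A$ be given by~\eqref{eq:system} and~\eqref{eq:domain}. Suppose that~\eqref{eq:D} holds for some $c \in \{a,b\}$, and that
\begin{itemize}
\item[(i)] $\int_a^b\e^{V_c(\zeta)}\d\zeta < \infty$, or
\item[(ii)] $\cH$ satisfies~\eqref{eq:Z}.
\end{itemize}
Then the contraction semigroup generated by $A$ is exponentially stable.
\end{thm}

\begin{proof}
Let $c = b$. By Lemma~\ref{lm:bv} or Lemma~\ref{lm:zyg}, there is a $w \in L^2([a,b],\R)$ with $\norm{\Phi_\omega(\zeta,\eta)} \le w(\zeta)$ for all $\zeta \le \eta$ and all $\omega$. For $f \in D_W$ and $g := T_\omega f$ we have
\begin{align*}
f(\zeta) = \Phi_\omega(\zeta,b)f(b) + \int_\zeta^b\Phi_\omega(\zeta,\eta)P^{-1}g(\eta)\d\eta.
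\end{align*}
Together with~\eqref{eq:diss}, this gives
\begin{align*}
\norm{f}_2 \le \norm{w}_2\big(|f(b)| + C\norm{g}_2\big) \le C\big(\norm{f}_2^{1/2}\norm{g}_2^{1/2} + \norm{g}_2\big).
\end{align*}
Young's inequality yields~\eqref{eq:R}, and Lemma~\ref{lm:resolvent} applies.
\end{proof}

As in~\cite{Sc}, the theorem translates into a statement about output feedback.

\begin{cor} \label{cor:feedback}
Let $1 \le k \le m$, and let $\mathcal{A}$ be defined like $A$, with $W$ replaced by a matrix $W_{B,1} \in \K^{(m-k)\times 2m}$. Let $\mathcal{B}x$ and $\mathcal{C}x$ be obtained by applying matrices $W_{B,2},W_C \in \K^{k\times 2m}$ to the boundary vector of $\cH x$. Suppose that for some $\vartheta,\lambda > 0$ and $c \in \{a,b\}$,
\begin{align} \label{eq:passive}
\Re\scprd{x,\mathcal{A}x}_X \le \vartheta\Re\,(\mathcal{B}x)^*\mathcal{C}x, \qquad
|\mathcal{B}x|^2 + |\mathcal{C}x|^2 \ge \lambda|(\cH x)(c)|^2
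\end{align}
for all $x \in D(\mathcal{A})$. Suppose also that (i) or (ii) of Theorem~\ref{thm:stab} holds. Then for every $\mu > 0$, the restriction of $\mathcal{A}$ by the feedback law $\mathcal{B}x = -\mu\,\mathcal{C}x$ generates an exponentially stable contraction semigroup.
\end{cor}

\begin{proof}
The restriction has a domain of the form~\eqref{eq:domain}. On this domain,
\begin{align*}
(\mathcal{B}x)^*\mathcal{C}x = -\frac{\mu}{1+\mu^2}\big(|\mathcal{B}x|^2+|\mathcal{C}x|^2\big).
\end{align*}
So~\eqref{eq:D} holds with $\kappa = \vartheta\lambda\mu/(1+\mu^2)$.
\end{proof}

\section{Converse results}

In this section we show that stability for all wave speeds forces the impedance to have bounded variation away from the reflecting end. For an energy density $\cH$ with impedance $Z$ we consider the families
\begin{align*}
\cD(\cH) &:= \{\text{energy densities with impedance } Z\}, \\
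\cD_0(\cH) &:= \{h\cH : h \in C([a,b],(0,\infty))\} \subset \cD(\cH),
\end{align*}
both with the $L^\infty$-topology. By Lemma~\ref{lm:z}(ii), inversion maps them homeomorphically onto open subsets of the real Banach spaces
\begin{align*}
\{E = E^* \in L^\infty : \{Z,E\} = 0\} \qquad\text{and}\qquad \{\varphi\cH^{-1} : \varphi \in C([a,b],\R)\},
\end{align*}
respectively. In particular, they are Baire spaces.

We call $W$ \emph{reflecting at $a$} if $W\binom{0}{v_0} = 0$ for some neutral vector $v_0$. This forces $P$ to be indefinite. A clamped or free end of a string is an example.

We need two more lemmas. The first turns a resolvent bound into an observability estimate; see~\cite[Lemma~6.3]{KuWa} for a closely related inequality.

\begin{lm} \label{lm:obs}
Suppose that \textup{(D$_b$)} and~\eqref{eq:R} hold, and that $W\binom{0}{v_0} = 0$ for a neutral vector $v_0$. Then for every $\omega$ the solution $f$ of~\eqref{eq:ode} with $f(a) = v_0$ satisfies
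\begin{align*}
\norm{f}_2 \le \norm{P}\big(N/(2\kappa)\big)^{1/2}|f(b)|.
\end{align*}
\end{lm}

\begin{proof}
Choose $u \in D_W$ with $T_\omega u = f$, and $g \in D_W$ with $g(b) = 0$ and $g(a) = v_0$. The form $\sigma$ is semidefinite on $D_W$ and $\sigma(g,g) = 0$. So $\sigma(u,g) = 0$ by the Cauchy--Schwarz inequality, that is, $u(a)^*Pv_0 = 0$. Now~\eqref{eq:green} gives
\begin{align*}
\norm{f}_2^2 = -\sigma(u,f) = -u(b)^*Pf(b).
\end{align*}
Finally, $2\kappa|u(b)|^2 \le \norm{f}_2\norm{u}_2 \le N\norm{f}_2^2$ by~\eqref{eq:diss} and~\eqref{eq:R}.
\end{proof}

The second lemma shows that, at high frequency, any two neutral solutions can be joined by a small perturbation that preserves the impedance.

\begin{lm} \label{lm:steer}
Let $P$ be indefinite and let $G_0$ be the inverse of an energy density with impedance $Z$. Let $O = (s_1,s_2) \subset (a,b)$ be nonempty and let $r > 0$. Then there is an $\omega_0 > 0$ with the following property. Let $\omega \ge \omega_0$, and let $f_1,f_2$ be neutral solutions of~\eqref{eq:ode} with $G = G_0$. Then there exist
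\begin{itemize}
\item a self-adjoint $E \in L^\infty$ that vanishes outside $O$, with $\norm{E}_\infty \le r$ and $\{Z,E\} = 0$, and
\item a solution of~\eqref{eq:ode} with $G = G_0+E$ that equals $f_1$ on $[a,s_1]$ and a nonzero multiple of $f_2$ on $[s_2,b]$.
\end{itemize}
If $m = 2$, one can take $E = \varphi G_0$ with a real function $\varphi$.
\end{lm}

\begin{proof}
Fix a Lebesgue point $\zeta_0 \in O$ of $G_0$. For $\Theta > 0$, to be chosen later, let $I := [\zeta_0,\zeta_0+\Theta/\omega]$. Let $\Psi := \Phi_\omega(\cdot,\zeta_0)$ be the transfer matrix for $G_0$. As $\omega \to \infty$, the function $s \mapsto G_0(\zeta_0+s/\omega)$ tends to $G_0(\zeta_0)$ in $L^1(0,\Theta)$. Hence
\begin{align*}
\Psi(\zeta_0+s/\omega) \longrightarrow \exp\big(isP^{-1}G_0(\zeta_0)\big)
\end{align*}
uniformly for $s \in [0,\Theta]$. The limit is bounded for $s \in \R$. So there is an $M$, independent of $\Theta$, such that $I \subset O$ and $\norm{\Psi},\|\Psi^{-1}\| \le M$ on $I$ for all $\omega \ge \omega_0(\Theta)$.

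If $P$ has signature $(p,q)$, the neutral unit vectors form a compact connected manifold, diffeomorphic to $S^{2p-1}\times S^{2q-1}$. Let $\ell$ be its intrinsic diameter. Choose a smooth path $y$ in it, parametrized by $I$, from $f_1(\zeta_0)/|f_1(\zeta_0)|$ to $f_2(\zeta_0)/|f_2(\zeta_0)|$, with $|y'| \le \ell\omega/\Theta$. Put $u := \Psi y$ and $g := \Psi y'$. Since $\Psi^*P\Psi = P$,
\begin{align*}
u' = (i\omega P^{-1}G_0+B)u + g, \qquad u^*Pu = 0, \qquad \Re u^*Pg = 0.
\end{align*}

We now argue pointwise in $\zeta \in I$, with the scalar product $\scprd{v,v'} := v^*Zv'$ and the projections $\Pi_\pm$ belonging to $G_0(\zeta)$. Write $v_\pm := \Pi_\pm v$. By Lemma~\ref{lm:z}(i), $v^*Pv' = \langle v_+,v'_+\rangle - \langle v_-,v'_-\rangle$. So we can define $\nu > 0$ and $\lambda \in \R$ by
\begin{align*}
\nu := \scprd{u_+,u_+} = \scprd{u_-,u_-}, \qquad -\lambda\nu := \Re\scprd{u_+,g_+} = \Re\scprd{u_-,g_-}.
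\end{align*}
For $w := -i\omega^{-1}(g+\lambda u)$, both numbers $\scprd{u_\pm,w_\pm}$ are then real. Consequently
\begin{align*}
D := \sum_\pm\Big(\nu^{-1}w_\pm\scprd{u_\pm,\cdot} + \nu^{-1}u_\pm\scprd{w_\pm,\cdot} - \nu^{-2}\scprd{u_\pm,w_\pm}u_\pm\scprd{u_\pm,\cdot}\Big)
\end{align*}
is self-adjoint for $\scprd{\cdot,\cdot}$, commutes with $J$, and satisfies $Du = w$. Thus $E := PD = ZJD$ is self-adjoint and $\{Z,E\} = 0$. Moreover,
\begin{align*}
\norm{E} \le C|w|/|u| \le CM^2\ell/\Theta
\end{align*}
with $C$ independent of $\Theta$. Since $i\omega P^{-1}Eu = g+\lambda u$, the function
\begin{align*}
f(\zeta) := |f_1(\zeta_0)|\exp\Big(\int_{\zeta_0}^\zeta\lambda\Big)\,u(\zeta)
\end{align*}
solves~\eqref{eq:ode} on $I$ with $G = G_0+E$. It starts at $f_1(\zeta_0)$ and ends at a nonzero multiple of $f_2(\zeta_0+\Theta/\omega)$. Set $E := 0$ outside $I$ and choose $\Theta$ large.

If $m = 2$, then $D = d_+\Pi_+ + d_-\Pi_-$ and $P^{-1}G_0 = l_+\Pi_+ + l_-\Pi_-$, where $d_\pm$ are real and $l_+ - l_- \ge 1/C$. With $\varphi := (d_+-d_-)/(l_+-l_-)$ we have $D = \varphi P^{-1}G_0 + \psi$ for a real scalar $\psi$, and $|\varphi| \le C\norm{D}$. It remains to replace $E$ by $\varphi G_0$ and $f$ by $\exp(-i\omega\int_{\zeta_0}^\zeta\psi)f$.
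\end{proof}

We can now prove the converse of Theorem~\ref{thm:stab}(i).

\begin{thm} \label{thm:converse}
Let $\cH$ be an energy density with impedance $Z$. Let either $\K = \C$ and $\cD := \cD(\cH)$, or $m = 2$ and $\cD := \cD_0(\cH)$. Let $W$ satisfy \textup{(D$_b$)} and be reflecting at $a$. Suppose that the densities in $\cD$ for which~\eqref{eq:system}, \eqref{eq:domain} is exponentially stable form a non-meagre subset of $\cD$. Then:
\begin{itemize}
\item[(i)] $V_b(\zeta) \le C(1+|\log(\zeta-a)|)$ for all $\zeta \in (a,b)$.
\item[(ii)] If $Z$ is constant on each interval $(\zeta_{k+1},\zeta_k)$, where $b = \zeta_0 > \zeta_1 > \cdots$ and $\zeta_k \to a$, then $\int_a^b\e^{V_b(\zeta)}\d\zeta < \infty$.
\end{itemize}
\end{thm}

\begin{proof}
The proof has five steps. The first four prove~(i) and the last proves~(ii).
\smallskip

\emph{First step: a locally uniform resolvent bound.} Call a self-adjoint $E \in L^\infty$ \emph{admissible} if $\{Z,E\} = 0$ (when $\cD = \cD(\cH)$), or if $E = \varphi\cH^{-1}$ with a real measurable $\varphi$ (when $\cD = \cD_0(\cH)$). We claim that there are $G_0$ with $G_0^{-1} \in \cD$, $r > 0$ and $N \in \N$ such that
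\begin{align} \label{eq:ball}
\text{\eqref{eq:R} holds for } G = G_0+E \text{ whenever $E$ is admissible and } \norm{E}_\infty \le r.
\end{align}
For fixed $N$, the estimate~\eqref{eq:R} is preserved under bounded almost everywhere convergence of $G$, by dominated convergence. In particular, it defines a closed subset of $\cD$. By Lemma~\ref{lm:resolvent}, these countably many sets cover a non-meagre set, so one of them has an interior point $G_0^{-1}$. This proves the claim for $\cD(\cH)$. For $\cD_0(\cH)$ it proves the claim for continuous $\varphi$. A bounded measurable $\varphi$ is an almost everywhere limit of continuous functions with the same bound, so the claim follows after decreasing $r$.
\smallskip

\emph{Second step: an estimate for all solutions.} Fix $\eps \in (0,1)$ with $\eps\norm{G_0}_\infty \le r$. Let $a_2 \in (a,b)$ and $a_1 := (a+a_2)/2$. Let $\mathcal{U}$ be the set of measurable $h:[a,b] \to [1-\eps,1+\eps]$ with $h = 1$ on $[a,a_1]$. Write $\Phi^h$ for the transfer matrix of~\eqref{eq:ode} with $G = hG_0$. Take $\omega_0$ from Lemma~\ref{lm:steer} for $O = (a,a_1)$. We claim that
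\begin{align} \label{eq:all}
\|\Phi^h(\cdot,b)v\|_{L^2(a_1,b)} \le C_1|v| \qquad (v \in \C^m,\ h \in \mathcal{U},\ \omega \ge \omega_0),
\end{align}
with $C_1$ independent of $a_2$.

Since $\C^m$ has a basis of neutral vectors, it suffices to treat neutral $v$. Let $f_1$ and $f_2$ be the solutions for $G_0$ with $f_1(a) = v_0$ and $f_2(a_1) = \Phi^h(a_1,b)v$. Lemma~\ref{lm:steer} provides an admissible $E$ supported in $(a,a_1)$ such that the solution for $hG_0+E$ starting at $v_0$ is a nonzero multiple of $\Phi^h(\cdot,b)v$ on $[a_1,b]$. The perturbations $E$ and $(h-1)G_0$ have disjoint supports, so~\eqref{eq:ball} applies to their sum. Lemma~\ref{lm:obs} now gives~\eqref{eq:all}.
\smallskip

\emph{Third step: a monotone family of ellipsoids.} Fix $\omega \ge \omega_0$. For $\zeta \in [a_2,b]$ define
\begin{align*}
n_\zeta(v) := \sup_{h \in \mathcal{U}}\|\Phi^h(\cdot,\zeta)v\|_{L^2(a_1,a_2)}, \qquad
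\Omega_\zeta := \{v : n_\zeta(v) \le 1\}, \qquad
Q(\zeta) := \int_{\Omega_\zeta}vv^*\d v,
\end{align*}
where $\d v$ is Lebesgue measure on $\C^m$. With constants depending on $\omega$ and $a_2$, the $n_\zeta$ are norms uniformly equivalent to $|\cdot|$, and $\Phi^h(\zeta,\eta) = 1+O(|\zeta-\eta|)$ uniformly in $h$. Hence $n_\eta = (1+O(|\zeta-\eta|))\,n_\zeta$, and $Q$ is a Lipschitz function with values in $\cP$.

Let $a_2 \le \zeta \le \eta \le b$ and $h \in \mathcal{U}$. Two elements of $\mathcal{U}$ can be concatenated at $\zeta$, so $n_\zeta(\Phi^h(\zeta,\eta)v) \le n_\eta(v)$. In other words, $\Phi^h(\zeta,\eta)\Omega_\eta \subset \Omega_\zeta$. Since $|\det\Phi^h| = 1$, it follows that
\begin{align} \label{eq:mono}
\Phi^h(\zeta,\eta)\,Q(\eta)\,\Phi^h(\zeta,\eta)^* \le Q(\zeta).
\end{align}

We also need bounds at the two ends. By~\eqref{eq:all}, $\Omega_b$ contains the ball of radius $1/C_1$. On the other hand, $\Omega_{a_2} \subset \{v : v^*\Gamma v \le 1\}$, where
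\begin{align*}
\Gamma := \int_{a_1}^{a_2}\Phi^1(s,a_2)^*\Phi^1(s,a_2)\d s.
\end{align*}
The integrand has determinant $1$ and $\log\det$ is concave on $\cP$. So $\det\Gamma \ge (a_2-a_1)^m$ by Jensen's inequality. The integral of $vv^*$ over $\{v^*\Gamma v \le 1\}$ is a dimensional constant times $(\det\Gamma)^{-1}\Gamma^{-1}$. Altogether,
\begin{align} \label{eq:ends}
Q(b) \ge C^{-1}, \qquad \det Q(a_2) \le C(a_2-a_1)^{-m(m+1)},
\end{align}
with $C$ independent of $\omega$ and $a_2$.
\smallskip

\emph{Fourth step: the variation estimate.} Put $L := P^{-1}G_0$ and $M_\pm := i\omega(1\pm\eps)L+B$. Differentiating~\eqref{eq:mono} for $h = 1\pm\eps$ on $(a_1,b]$ gives
\begin{align*}
R_\pm := M_\pm Q + QM_\pm^* - Q' \ge 0
\end{align*}
almost everywhere on $[a_2,b]$. The trace of $L$ is real and that of $B$ is purely imaginary, so $\Re\tr M_\pm = 0$. Hence
\begin{align*}
\gamma := -(\log\det Q)' = \tr(Q^{-1}R_\pm) \ge 0, \qquad 0 \le R_\pm \le \gamma Q.
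\end{align*}
By~\eqref{eq:ends},
\begin{align*}
\int_{a_2}^b\gamma\d\zeta \le \gamma_* := C(1+|\log(a_2-a)|),
\end{align*}
with $C$ independent of $\omega$ and $a_2$. The two signs allow us to separate the derivative from the term of order $\omega$:
\begin{align*}
(1-\eps)R_+ - (1+\eps)R_- &= 2\eps\,(Q'-BQ-QB^*), \\
R_+ - R_- &= 2\eps\omega\, i(LQ-QL^*).
\end{align*}
Let $U(\zeta) := \e^{\zeta B}$, so that $U^*PU = P$, and let $\tilde Q := U^{-1}Q(U^*)^{-1}$. The two identities give
\begin{align} \label{eq:two}
-\frac\gamma\eps\,\tilde Q \le \tilde Q' \le \frac\gamma\eps\,\tilde Q, \qquad
\norm{LQ-QL^*} \le \frac{\gamma\norm{Q}}{2\eps\omega}.
\end{align}
Integrating $(\log v^*\tilde Qv)'$ for $v \ne 0$, we see that the $d$-variation of $\tilde Q$ on $[a_2,b]$ is at most $\gamma_*/\eps$. Since $\det Q(b) \le \det Q(a_2)$, the bounds~\eqref{eq:ends} confine $Q(b)$ to a compact subset of $\cP$ that does not depend on $\omega$. By the variation bound, the same is true of all values of $\tilde Q$ and $Q$.

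Now let $\omega \to \infty$ with $a_2$ fixed. By Helly's selection theorem, $Q$ converges pointwise along a sequence of frequencies to some $Q_\infty:[a_2,b] \to \cP$. Put $S := Q_\infty^{-1}$. Then $U^*SU$ is the pointwise limit of $\tilde Q^{-1}$, so its $d$-variation is at most $\gamma_*/\eps$. By~\eqref{eq:two}, $\norm{LQ-QL^*}_1 \to 0$. Thus $SL = L^*S$, that is, $\{S,G_0\} = 0$ almost everywhere. Lemma~\ref{lm:z}(ii) and~(iii) yield
\begin{align*}
\tilde Z := U^*ZU = z(U^*SU) \quad\text{almost everywhere on } [a_2,b].
\end{align*}
By Lemma~\ref{lm:z}(iv), the right side has $d$-variation at most $\gamma_*/\eps$. Outside a null set, $Z$ takes values in a fixed compact subset of $\cP$. As $U$ is smooth, we have there
\begin{align*}
d(Z(\zeta),Z(\eta)) \le d(\tilde Z(\zeta),\tilde Z(\eta)) + C|\zeta-\eta|.
\end{align*}
So $V_b(a_2) \le \gamma_*/\eps + C(b-a)$, which proves~(i).
\smallskip

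\emph{Fifth step: layered impedances.} Let $Z = Z_k$ on $O_k := (\zeta_{k+1},\zeta_k)$, and put $d_k := d(Z_{k-1},Z_k)$ for $k \ge 1$. Then $V_b \le d_1+\dots+d_k$ on $O_k$. By Lemma~\ref{lm:z}(v) there are neutral vectors $w_k$ with $w_k^*Z_kw_k = \e^{d_k}w_k^*Z_{k-1}w_k$.

Fix $n \in \N$. For one sufficiently large $\omega$, apply Lemma~\ref{lm:steer} successively in $O_n,\dots,O_1$. This gives an admissible $E$ with $\norm{E}_\infty \le r$ and a solution $f$ for $G_0+E$ such that $f(a) = v_0$ and $f(\zeta_k) \in \C w_k$ for $k = 1,\dots,n$.

On $O_k$ we have $\{Z_k,G_0+E\} = 0$, so $|(\log f^*Z_kf)'| \le C$ by~\eqref{eq:energy}. When $\zeta_k$ is crossed from right to left, $f^*Zf$ is multiplied by $\e^{d_k}$. Hence $|f(\zeta)|^2 \ge C^{-1}\e^{V_b(\zeta)}|f(b)|^2$ for almost all $\zeta > \zeta_{n+1}$, with $C$ independent of $n$. By~\eqref{eq:ball} and Lemma~\ref{lm:obs}, the integral of $\e^{V_b}$ over $(\zeta_{n+1},b)$ is bounded independently of $n$. This proves~(ii).
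\end{proof}

Combining the two theorems, we can say exactly for which impedances the conclusion of~\cite[Theorem~3.5]{Sc} holds. Given $P_1$ and $P_0$, call an energy density \emph{universally stable} if~\eqref{eq:system}, \eqref{eq:domain} is exponentially stable for every $W$ that satisfies (D$_a$) or (D$_b$).

\begin{cor} \label{cor:char}
Let $\cH$ be an energy density with impedance $Z$. Let either $\K = \C$ and $\cD := \cD(\cH)$, or $m = 2$ and $\cD := \cD_0(\cH)$. The following are equivalent:
\begin{itemize}
\item[(i)] $Z$ has bounded variation on $[a,b]$;
\item[(ii)] every energy density with impedance $Z$ is universally stable;
\item[(iii)] the universally stable densities in $\cD$ form a non-meagre subset of $\cD$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem~\ref{thm:stab} shows that (i) implies~(ii). Since $\cD$ is a nonempty Baire space, (ii) implies~(iii).

Assume~(iii). If $P$ is definite, then $Z = \pm P$ is constant. Otherwise choose linear coordinates $v = (v^+,v^-)$ on $\K^m$ in which $v^*Pv = |v^+|^2-|v^-|^2$. Impose the $m$ boundary conditions
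\begin{align*}
f^+(b) = 0, \qquad f^-(a) = Ff^+(a),
\end{align*}
where $F$ is a matrix of norm one. Then $\sigma(f,f) \le -|f^-(b)|^2$, so (D$_b$) holds. These conditions are reflecting at $a$: take $v_0 = (v,Fv)$ with $|Fv| = |v| \ne 0$. By Theorem~\ref{thm:converse}, $Z$ has bounded variation on $[\zeta,b]$ for every $\zeta > a$. By reflection, it also has bounded variation on $[a,\zeta]$ for every $\zeta < b$. This gives~(i).
\end{proof}

For real systems with $m > 2$, the perturbations of Lemma~\ref{lm:steer} may be complex. We have not proved that real perturbations suffice in that case.

\section{Some applications}

We finish with the string and the beam considered in~\cite{Sc}. All material coefficients below are measurable and lie between two positive constants.

\begin{ex}
Consider the string $\rho\,\partial_t^2w = \partial_\zeta(T\partial_\zeta w)$ with the boundary conditions
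\begin{align*}
\partial_tw(t,a) = 0, \qquad (T\partial_\zeta w)(t,b) = -\mu\,\partial_tw(t,b),
\end{align*}
where $\mu > 0$. It has the form~\eqref{eq:system} with
\begin{align*}
x = \begin{pmatrix}\rho\,\partial_tw\\ \partial_\zeta w\end{pmatrix}, \qquad
\cH = \begin{pmatrix}1/\rho&0\\0&T\end{pmatrix}, \qquad
P_1 = \begin{pmatrix}0&1\\1&0\end{pmatrix}, \qquad P_0 = 0.
\end{align*}
On $D_W$ we have $\sigma(f,f) = -2\mu(1+\mu^2)^{-1}|f(b)|^2$, so (D$_b$) holds. The vector $v_0 = (0,1)$ shows that $W$ is reflecting at $a$. The impedance is $\diag(\sqrt{\rho T},1/\sqrt{\rho T})$, and $V_b(\zeta)$ is the essential variation of $\log\sqrt{\rho T}$ on $[\zeta,b]$. Passing from $\cH$ to $h\cH$ multiplies the wave speed $\sqrt{T/\rho}$ by $h$, so $\cD_0(\cH)$ consists of strings. We give two instances on $[0,1]$.
\smallskip

(i) Let $q \ge 1$. On $(2^{-k-1},2^{-k})$, let $\sqrt{\rho T}$ equal $1$ for even $k$ and $q$ for odd $k$. Then $\int_0^1\e^{V_b}\d\zeta = \sum_{k\ge0}2^{-k-1}q^k$. For $q < 2$ the string is exponentially stable for every measurable wave speed. For $q \ge 2$ it is exponentially stable only for a meagre set of continuous wave speeds. In particular, $\e^{V_c}$ in Theorem~\ref{thm:stab} cannot be replaced by $\e^{sV_c}$ with any $s < 1$.
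\smallskip

(ii) Let $\log\sqrt{\rho T} = \sum_{n\ge1}2^{-n}\cos(2^n\pi\zeta)$. This function is H\"older continuous and lies in the integral Zygmund class (compare~\cite[Example~2.12]{FaZu}). The same then holds for $Z$, by the Taylor argument in Lemma~\ref{lm:classes}. The function is nowhere differentiable~\cite{Ha}, so it has infinite variation on every interval. By Lemma~\ref{lm:classes}(iii) and Theorem~\ref{thm:stab}, the string is exponentially stable for every log-H\"older continuous wave speed. By Theorem~\ref{thm:converse}, it is exponentially stable only for a meagre set of continuous wave speeds. In particular, the second term in~\eqref{eq:Z} cannot be omitted.~$\blacktriangleleft$
\end{ex}

\begin{ex}
Consider the Timoshenko beam
\begin{align*}
\rho\,\partial_t^2w = \partial_\zeta\big(K(\partial_\zeta w-\varphi)\big), \qquad
I_r\,\partial_t^2\varphi = \partial_\zeta(EI\,\partial_\zeta\varphi) + K(\partial_\zeta w-\varphi),
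\end{align*}
clamped at $a$. The input consists of the force and the moment at $b$, and the output of the velocity and the angular velocity there. For the state $x = (\partial_\zeta w-\varphi,\ \rho\,\partial_tw,\ \partial_\zeta\varphi,\ I_r\partial_t\varphi)$ one has $\cH = \diag(K,1/\rho,EI,1/I_r)$, and $P_1$ is block diagonal with two copies of the matrix $P_1$ of the string. The inequalities~\eqref{eq:passive} hold with $\vartheta = 1/2$, $\lambda = 1$ and $c = b$. The impedance is
\begin{align*}
Z = \diag\big((\rho K)^{-1/2},\ (\rho K)^{1/2},\ (I_rEI)^{-1/2},\ (I_rEI)^{1/2}\big).
\end{align*}
By Corollary~\ref{cor:feedback}, negative output feedback with any gain $\mu>0$ stabilizes the beam exponentially if the two products $\rho K$ and $I_rEI$ have bounded variation, however rough the individual coefficients are. The same holds if $\rho$, $K$, $I_r$ and $EI$ lie in the integral Zygmund class. In both cases the two wave speeds may cross or coincide on an arbitrary set.~$\blacktriangleleft$
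\end{ex}

\end{document}
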